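\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mE}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{When Can the Public Belief Coordinate? A Threshold for Structured Perfect Bayesian Equilibria in a Repeated Public Goods Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a structured perfect Bayesian equilibrium (SPBE), an agent conditions only on his own type and on the public belief. With fixed types, the belief changes only when information leaks, so agents cannot even take turns without signaling. We ask when they can nevertheless coordinate in the repeated two-agent public goods game of Sinha and Anastasopoulos, in which costs are fixed, independent, and equal to $\ell\in(0,1)$ or $c\in(1,2)$. As in their work, strategies are stationary and zero-probability actions leave beliefs unchanged. The equilibrium equation is imposed at the beliefs reachable from the prior. Let $p_1,p_2\in(0,1)$ be the prior probabilities of high cost. If $p_1+p_2<c$, the discounted frequency of periods without the good is bounded away from zero over all SPBE of sufficiently patient agents. If $p_1+p_2>c$, there are exact SPBE in which the frequency of periods with exactly one contribution tends to one with the discount factor. The attainable limit shares of agent~1 then form the interval $[1-p_1/c,\;p_2/c]$. We also give a closed-form turn-taking SPBE for an explicit range of priors and discount factors.
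\end{abstract}

\section{Introduction}

Perfect Bayesian equilibria (PBE) of dynamic games with asymmetric information are hard to compute, because strategies and beliefs are defined on a growing set of histories. For teams, the common information approach of Nayyar et al.~\cite{nayyar} replaces the public history by a public belief. Ouyang et al.~\cite{ouyang} and Vasal et al.~\cite{vasal} use the same compression in games. Sinha and Anastasopoulos~\cite{sinha} treat the discounted infinite horizon, where a single fixed-point equation generates stationary structured PBE (SPBE).

Little is known about what such equilibria can achieve. The authors of~\cite{vasal} show that structured strategies generate every feasible reward profile, and leave open how structured equilibria relate to general ones. Tang et al.~\cite{tang} show by counterexample that belief-based equilibria need not exist in finite horizon games. For unrestricted strategies and fixed private types, limit payoffs are studied by H\"orner and Lovo~\cite{horner} and P\k{e}ski~\cite{peski}. Turn-taking with private costs that are redrawn every period is studied by Leo~\cite{leo}. These works let agents remember past play directly.

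Our question comes from the example in~\cite{sinha}, a repeated version of the public goods game in~\cite[Example~8.3]{ft}. The numerical solution reported there has values close to those of full coordination, in which the agents share the work and exactly one contributes in each period. This is surprising. The obvious way to share the work is to alternate regardless of cost. But then the belief never moves, and a structured strategy cannot tell whose turn it is. If instead the types are revealed, the belief again stops moving, and two high-cost agents never contribute. Can the belief serve both as a clock and as a record of good behavior in an exact equilibrium?

\subsection*{Contributions}

We show that the answer depends on the prior. Let $c$ be the high cost and $p_i\in(0,1)$ the prior probability that agent $i$ has it. Throughout, we use stationary strategies and the belief update of~\cite{sinha}, and we solve the fixed-point equation on the beliefs reachable from the prior, on or off the equilibrium path. Patient agents can approach full coordination if $p_1+p_2>c$, and cannot if $p_1+p_2<c$. In the first case we determine all attainable divisions of the work. We do not decide the case of equality. With unrestricted strategies, patient agents can coordinate at every prior.

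The threshold has a simple meaning. An agent $i$ who is known to have high cost never contributes, and still enjoys the good unless his partner $j$ also has high cost. His expected loss is $p_j$. We show that a nearly efficient SPBE cannot impose a substantially larger loss on him, so his share $s_i$ of the work satisfies $cs_i\le p_j$ in the limit. Most of the paper is devoted to the converse. It builds exact equilibria in which, with high probability, the belief stays close to the prior forever while its small movements record the course of play.

The construction borrows several ideas: promised continuation values~\cite{aps}, jointly controlled lotteries~\cite{aumann}, and making an agent indifferent whatever his private information~\cite{ely,horner}. Encoding history in small perturbations of a continuous variable appears in~\cite{barlo}, where the variable is an action. Here it is a posterior, which can be moved only by signaling that is itself optimal.

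Section~\ref{secmodel} gives the model. Section~\ref{secnec} proves the necessary condition, for every discount factor. Section~\ref{secsuf} contains the construction and the main theorem. Section~\ref{secex} gives a closed-form equilibrium at the parameters of~\cite{sinha}. It also shows that, for small discount factors, the fixed-point equation cannot be solved at all beliefs simultaneously.

\section{Model for the Dynamic Game}\label{secmodel}

There are two agents. When one is called $i$, the other is called $j$. Agent $i$ privately knows his cost $x_i\in\{\ell,c\}$, where $0<\ell<1<c<2$. Costs are independent and fixed over time, and $x_i=c$ with probability $p_i\in(0,1)$. In each period $n\ge0$ the agents simultaneously contribute ($a_i=1$) or abstain ($a_i=0$), and actions are public. Agent $i$ receives $1-x_i$ if he contributes and $a_j$ otherwise.

We work with the \emph{loss} $x_ia_i+(1-a_i)(1-a_j)$, which is one minus the reward. A period with $a=00$ is an \emph{outage}. The discount factor is $\delta\in(0,1)$, and we write
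\[
\eta=1-\delta,\qquad \sigma=\ell/c<\ell .
\]

The public belief is $\pi=(\pi_1,\pi_2)$, where $\pi_i$ is the probability that $x_i=c$. At belief $\pi$, type $x$ of agent $i$ contributes with a probability $\gamma_i(x)$ that depends on $\pi$. Let $\alpha_i=\pi_i\gamma_i(c)+(1-\pi_i)\gamma_i(\ell)$. The updated belief $F(\pi,a)$ has $i$th coordinate
\[
\frac{\pi_i\gamma_i(c)}{\alpha_i}\ \text{ if }a_i=1,\qquad
\frac{\pi_i(1-\gamma_i(c))}{1-\alpha_i}\ \text{ if }a_i=0 .
\]
As in~\cite{sinha}, the coordinate stays at $\pi_i$ when the denominator is zero.

In terms of normalized losses, the fixed-point equation of~\cite{sinha} is
\begin{equation}\label{fp}
\begin{gathered}
Q_i(\pi,x,a_i)=\eta\big[xa_i+(1-a_i)(1-\alpha_j)\big]+\delta\,\mE\big[U_i(F(\pi,a),x)\mid a_i\big],\\
U_i(\pi,x)=\min_{a_i}Q_i(\pi,x,a_i),\qquad \gamma_i(x)\text{ uses only minimizing actions}.
\end{gathered}
\end{equation}
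In the expectation, $a_j=1$ with probability $\alpha_j$. The updated value of $\pi_j$ has mean $\pi_j$.

By an \emph{SPBE with prior $p$} we mean a bounded solution of~\eqref{fp} on a set $B\ni p$ that is closed under $F(\cdot,a)$ for all four profiles $a$. Such a solution generates a PBE by~\cite[Theorem~5]{sinha}, whose argument uses only reachable beliefs. Indeed, against agent $j$'s strategy, type $x$ faces a discounted Markov decision problem with state $\pi$, and~\eqref{fp} is its optimality equation. Conversely, every PBE with stationary structured strategies and update $F$ gives such a solution.

For an SPBE, define the discounted frequencies
\[
\omega=\eta\,\mE\sum_{n\ge0}\delta^n\mathbf 1\{a_n=00\},\qquad k_i=\eta\,\mE\sum_{n\ge0}\delta^n a_{i,n}.
\]
Double contributions have frequency $k_1+k_2-1+\omega\ge0$. For $s_1+s_2=1$, we say that \emph{coordination with shares $(s_1,s_2)$ is attainable} if there are SPBE, for all $\delta$ close to one, with $\omega\to0$ and $k_i\to s_i$ as $\delta\to1$. The frequency of periods with exactly one contribution then tends to one.

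\paragraph*{Remark}
With unrestricted strategies, equal shares are attainable at every prior. Let the agents alternate, and let any deviation start, or restart, a fixed number of periods of mutual abstention. Since $1-x/2>\max\{1-x,0\}$ for both costs, the usual argument of~\cite{fm} makes this optimal for every type when the punishment is long and $\delta$ is close to one. The belief never moves, in agreement with $F$.

\section{A Necessary Condition}\label{secnec}

In this section we prove two lemmas and deduce a bound that holds for every $\delta$. The first lemma solves the game on $B_0=\{\pi:\pi_1=1\text{ or }\pi_2=1\}$.

\begin{lemma}\label{lemedge}
Equation~\eqref{fp} has a solution on $B_0$. In every SPBE, at every belief with $\pi_i=1$,
\[
U_j(\pi,x)=\min\{x,1\},\qquad U_i(\pi,x)=\eta\min\{x,\pi_j\}+\delta\pi_j\min\{x,1\}.
\]
In particular, $U_i(\pi,c)=\pi_j$ and $U_i(\pi,\ell)\ge\ell\pi_j$.
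\end{lemma}

\begin{proof}
If $\pi_i=1$, agent $i$'s action does not affect the belief, so he minimizes his stage loss. His high type abstains, and $\alpha_i=0$ from then on. Agent $j$ therefore contributes exactly when his cost is low, which gives $U_j$. His first action reveals his type, which gives $U_i$. These strategies and values satisfy~\eqref{fp} on $B_0$, and the two descriptions agree at $(1,1)$.
\end{proof}

Let $\omega_i(x)$ and $k_i(x)$ be the frequencies generated by type $x$ of agent $i$, starting from some $\pi\in B$. Then $U_i(\pi,x)=\omega_i(x)+xk_i(x)$. Either type can imitate the other, so
\begin{equation}\label{mimic}
0\le(1-\sigma)\,\omega_i(\ell)\le U_i(\pi,\ell)-\sigma U_i(\pi,c)\le(1-\sigma)\,\omega_i(c).
\end{equation}
The next inequality is the one that uses the structure of SPBE.

\begin{lemma}\label{lemkey}
In every SPBE and at every $\pi\in B$,
\[
\ell\,U_i(\pi,c)-U_i(\pi,\ell)\le(\ell-\sigma)(\pi_j+\eta).
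\]
\end{lemma}

\begin{proof}
Let $f(\pi)=\ell U_i(\pi,c)-U_i(\pi,\ell)-(\ell-\sigma)\pi_j$ and $\bar f=\sup_Bf<\infty$. By~\eqref{mimic},
\begin{equation}\label{fbound}
f(\pi)\le(\ell-\sigma)\big(U_i(\pi,c)-\pi_j\big).
\end{equation}
There are four cases.
\begin{enumerate}
\item If $\pi_i=1$, then $f(\pi)\le0$ by Lemma~\ref{lemedge} and~\eqref{fbound}.
\item If $\pi_i=0$, agent $i$'s action does not affect the belief. The high and low types have stage losses $1-\alpha_j$ and $\min\{\ell,1-\alpha_j\}\ge\ell(1-\alpha_j)$. Since the update of $\pi_j$ has mean $\pi_j$, we get $f(\pi)\le\delta\bar f$.
\item Suppose $0<\pi_i<1$ and abstaining is optimal for the low type. Then $\ell U_i(\pi,c)-U_i(\pi,\ell)\le\ell Q_i(\pi,c,0)-Q_i(\pi,\ell,0)$. The stage term on the right is $\eta(\ell-1)(1-\alpha_j)\le0$, so again $f(\pi)\le\delta\bar f$.
\item Otherwise $0<\pi_i<1$ and $\gamma_i(\ell)=1$. If $\gamma_i(c)=1$ as well, neither action would move $\pi_i$, and the high type would strictly prefer to abstain. So $\gamma_i(c)<1$, and abstaining sends $\pi_i$ to $1$. By Lemma~\ref{lemedge}, $U_i(\pi,c)\le\eta+\delta\pi_j$. By~\eqref{fbound}, $f(\pi)\le(\ell-\sigma)\eta$.
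\end{enumerate}
Thus $\bar f\le\max\{(\ell-\sigma)\eta,\delta\bar f\}$, which gives $\bar f\le(\ell-\sigma)\eta$.
\end{proof}

\begin{theorem}\label{thmnec}
Let $\Lambda=1/(\ell-\sigma)+1/\sigma$. For every $\delta\in(0,1)$, every SPBE with prior $p\in(0,1)^2$ satisfies
\[
c\,k_i\le p_j+\eta+\frac{\Lambda\omega}{p_i}\quad(i=1,2),
\qquad
\omega\ge\frac{c-p_1-p_2-2\eta}{c+\Lambda/p_1+\Lambda/p_2}.
\]
In particular, coordination is not attainable if $p_1+p_2<c$.
\end{theorem}

\begin{proof}
By~\eqref{mimic}, $U_i(p,\ell)\le\sigma U_i(p,c)+\omega_i(c)$. Substituting in Lemma~\ref{lemkey} gives
\[
U_i(p,c)\le p_j+\eta+\omega_i(c)/(\ell-\sigma).
\]
Also $ck_i(c)\le U_i(p,c)$ and $ck_i(\ell)\le U_i(p,\ell)/\sigma\le U_i(p,c)+\omega_i(c)/\sigma$. Averaging over types and using $p_i\omega_i(c)\le\omega$ proves the first inequality. For the second, sum over $i$ and use $k_1+k_2\ge1-\omega$.
\end{proof}

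\section{SPBE with Full Coordination}\label{secsuf}

In this section we construct equilibria above the threshold. We first reduce the task to building a tree of promised losses. We then choose a region of promises and show how to keep every promise in it.

\subsection{Trees of Promises}

A \emph{promise} to agent $i$ is a pair $w_i=(d_i,h_i)$. It stands for the loss $h_i$ for the high type and $(1-\sigma)d_i+\sigma h_i$ for the low type. By~\eqref{mimic}, one may think of $d_i$ as the promised frequency of outages. In these coordinates the stage loss is
\[
z_i(a)=\begin{cases}(0,c)&\text{if }a_i=1,\\ (1,1)&\text{if }a=00,\\ (0,0)&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lemedge}, an agent whose partner is known to have high cost has the promise
\[
w^*=(d^*,1),\qquad d^*=(\ell-\sigma)/(1-\sigma).
\]

A \emph{node} consists of a belief $\pi\in(0,1)^2$, promises $w_1,w_2$, and one of the following modes for each agent. Each mode declares some actions \emph{regular}.
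\begin{itemize}
\item \emph{Free, with rate $\alpha_i\in(0,1)$.} For a small $\xi>0$, set $\gamma_i(c)=\alpha_i+(1-\pi_i)\xi$ and $\gamma_i(\ell)=\alpha_i-\pi_i\xi$. Both actions are regular. The two posteriors are
\begin{equation}\label{post}
\pi_i+\pi_i(1-\pi_i)\xi/\alpha_i,\qquad \pi_i-\pi_i(1-\pi_i)\xi/(1-\alpha_i).
\end{equation}
\item \emph{Idle.} Both types abstain. Only action $0$ is regular.
\item \emph{Pinned to $b\in\{0,1\}$, with leak $\rho_i\in(0,\pi_i)$.} The low type plays $b$, and the high type plays $1-b$ with probability $\rho_i/\pi_i$. Only $b$ is regular. The posterior is $(\pi_i-\rho_i)/(1-\rho_i)$ after $b$, and $1$ after $1-b$.
\end{itemize}
A node has one child for each profile $a$ of regular actions. This child has belief $F(\pi,a)$ and promises $w_i(a)$. If $j$ is pinned and $a_j$ is irregular, we put $w_i(a)=w^*$. We impose three conditions.
\begin{itemize}
\item[(N1)] For each regular $a_i$, $\;w_i=\mE[\eta z_i(a)+\delta w_i(a)\mid a_i]$.
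\item[(N2)] If $i$ is idle, then $\alpha_j\ge1-\ell$.
\item[(N3)] If $i$ is pinned, and $\lambda_x$ is the expected stage loss of type $x$ from the irregular action, then
\[
h_i=\eta\lambda_c+\delta\pi_j,\qquad (1-\sigma)d_i+\sigma h_i\le\eta\lambda_\ell+\delta\ell\pi_j .
\]
\end{itemize}

\begin{lemma}\label{lemtree}
Suppose that a rooted tree of nodes satisfies (N1)--(N3), its promises are bounded, and its beliefs are pairwise distinct. Then there is an SPBE whose prior is the belief at the root, and whose strategies and losses at each node are those specified there.
\end{lemma}

\begin{proof}
Let $B$ consist of $B_0$ and the beliefs in the tree, and use Lemma~\ref{lemedge} on $B_0$. Strategies and losses are well defined because the beliefs are distinct. The set $B$ is closed under $F$: an idle agent's action does not affect the belief, and a pinned agent's irregular action leads to $B_0$.

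By (N1), every regular action gives each type its promised loss. By (N2), an idle agent does not gain by contributing. By Lemma~\ref{lemedge}, a pinned agent's irregular action costs the high type exactly $\eta\lambda_c+\delta\pi_j$ and the low type at least $\eta\lambda_\ell+\delta\ell\pi_j$. So (N3) makes his strategy optimal.
\end{proof}

\subsection{A Region of Promises}

For the rest of this section assume $g:=p_1+p_2-c>0$. Note that $g<1$. Put
\[
e_i=c-p_j,\quad \kappa=\tfrac14\min_i(1-p_i),\quad M=2+\frac1\kappa,\quad R=\frac{16M}{\kappa},\quad \tau=\frac g{40},
\]
so that $\kappa<1/4$ and $4\kappa<e_i<2$. Fix $D$ with
\[
0<D<\min\Big\{\frac\kappa4,\ \frac g{2R},\ \frac{\ell-\sigma}2\min_ip_i\Big\}.
\]
For a vector $v$, let $\max v$ and $\min v$ denote its largest and smallest entries. Distances are in the supremum norm. Define the cone
\[
\Gamma=\{v=(v_0,v_1,v_2):\ \min v>0,\ \max v\le R\min v\}.
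\]

A pair of promises is \emph{balanced} if $d_1=d_2$. We identify it with the point $w=(d,h_1,h_2)$. The stage losses are the points
\[
z^{00}=(1,1,1),\quad z^{10}=(0,c,0),\quad z^{01}=(0,0,c),\quad z^{11}=(0,c,c).
\]
Let $E_\theta=(\theta,p_2,p_1)$ and $t^*=c/(e_1+e_2)=c/(c-g)>1$. For parameters $1<u<t<t^*$ and $d_A>0$, define
\begin{gather*}
A=E_{d_A},\qquad C=E_D,\qquad X=z^{11}+t(A-z^{11}),\qquad Y=z^{11}+\tfrac ut(X-z^{11}),\\
T_1=z^{10}+\tfrac ut(X-z^{10}),\qquad T_2=z^{01}+\tfrac ut(X-z^{01}),\qquad K=\conv\{T_1,T_2,A,C\}.
\end{gather*}
Also put $\theta_0=e^{\tau/2}d_A$. As $(u,t,d_A)\to(1,t^*,0)$,
\begin{equation}\label{limits}
T_1\to(0,p_2,c-p_2),\qquad T_2\to(0,c-p_1,p_1).
\end{equation}

\begin{lemma}\label{lemgeo}
There are parameters $(u,t,d_A)$ arbitrarily close to $(1,t^*,0)$, with $d_A<D/6$, and $r\in(0,d_A)$, for which the following compact sets lie in $\inte K$:
\begin{align*}
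S_1&=\{E_\theta-v:\ \theta_0\le\theta\le D,\ v\in\Gamma,\ r\le\max v\le2r/\kappa\},\\
S_2&=\{(e^\tau d_A,\,p_2-v_1,\,p_1-v_2):\ v\in\mathbb R^2,\ r\le\max v\le g/4,\ \max v\le R\min v\},\\
S_3&=[Y,X].
\end{align*}
\end{lemma}

\begin{proof}
We take $u<e^\tau$ and $t$ close to their limits, and then $d_A$ small. The vertices of $K$ converge to those of the tetrahedron
\[
K_0=\{(d,\,p_2-v_1,\,p_1-v_2):\ d,v_1,v_2\ge0,\ d/D+(v_1+v_2)/g\le1\}.
\]

\emph{The set $S_1$.} Since $D<g/(2R)$, the compact set $\{C-v:v\in\Gamma,\ \max v=D/2\}$ lies in $\inte K_0$. It therefore lies in $\inte K$ for parameters near the limit. By convexity, $C-v\in\inte K$ whenever $v\in\Gamma$ and $\max v\le D/2$. For $\theta\in[\theta_0,D]$, write $E_\theta=\mu C+(1-\mu)A$, where $\mu\ge(\theta_0-d_A)/D>0$. Then $E_\theta-v=\mu(C-v/\mu)+(1-\mu)A$. So $S_1\subset\inte K$ once $r$ is small.

\emph{The set $S_2$.} Express $(p_2-v_1,p_1-v_2)$ in barycentric coordinates $\beta_0,\beta_1,\beta_2$ with respect to the $(h_1,h_2)$-projections of $A,T_1,T_2$. The coefficients $\beta_1,\beta_2$ are linear in $v$, and converge to $v_2/g$ and $v_1/g$. The admissible directions of $v$ form a compact subset of the open quadrant. Hence, near the limit and independently of $r$, we have $\beta_1,\beta_2>0$ and $\beta_0\ge1/3$. Since $T_1,T_2$ have first coordinate $ud_A$, every point with this projection and with first coordinate in $(ud_A,D/3)$ lies in $\inte K$. This interval contains $e^\tau d_A$.

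\emph{The set $S_3$.} Since $1<t<t^*$, the $(h_1,h_2)$-projection of $X$ is interior to the triangle with vertices $(c,0)$, $(0,c)$, $(p_2,p_1)$. Its weight $\beta\in(0,1)$ on the last vertex does not depend on $d_A$. For small $d_A$ we have $\beta d_A<td_A<\beta D$. So $X$ is a convex combination of $z^{10},z^{01},A,C$ with positive weights. The vectors $T_1-X$ and $T_2-X$ are positive multiples of $z^{10}-X$ and $z^{01}-X$. Hence $X\in\inte K$. Finally, $Y$ lies strictly between $A$ and $X$.
\end{proof}

Fix such parameters and let $S=S_1\cup S_2\cup S_3$. Choose $0<r_1\le\min\{r/2,\tau\}$ so small that $S$ lies in the interior of
\[
K'=\conv\{T_1,T_2,A',C'\},\qquad A'=A-r_1(0,1,1),\quad C'=C-r_1(1,1,1).
\]
We will next choose $r_2\in(0,r_1/4)$ small, and finally $\eta$ small.

\subsection{Keeping Promises near the Vertices}

A \emph{routine} is a rule for growing the tree while satisfying (N1)--(N3). At a node it specifies the modes and, given the children's beliefs, the children's promises. It may stop at a child, which we then call an \emph{exit}. It may also continue forever on some branches. The parameters $\xi$ are chosen later.

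We use the following conventions. The letter $n$ denotes depth in the whole tree. All beliefs are assumed to be within $\eta^2$ of $p$; this is verified in the proof of Theorem~\ref{thmmain}. Constants in $O(\cdot)$ do not depend on $\eta,r_2$ or the node. We write
\[
P_i=\eta c+\delta\pi_j=p_j+O(\eta),\qquad y_i=(P_i-h_i)/\eta,
\]
always using the belief at the node in question. Thus $P_i$ varies between nodes by $O(\eta^2)$. Whenever an agent is pinned below, $d_i\le D+O(\eta)$ and $h_i\le p_j+O(\eta)$. Since $D<(\ell-\sigma)p_j/2$, the inequality in (N3) then holds for small $\eta$, and only the equality needs checking.

The first routine delivers promised outages. For $\theta\in[\theta_0,D]$, a \emph{$\theta$-apex} is a node with
\[
h_1=P_1,\quad h_2=P_2,\quad d_1=\theta,\quad d_2=\theta+O(\eta^32^{-n}).
\]
For a balanced promise $w$, put $P=(\theta,P_1,P_2)$ and $y=(y_0,y_1,y_2)=(P-w)/\eta$. Consider the condition
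\begin{equation}\label{cone}
\max y+2\le R(\min y-\kappa/2).
\end{equation}
It implies $\eta y\in\Gamma$.

\begin{lemma}\label{lemC}
Let $\theta\in[\theta_0,D]$. From a $\theta$-apex, or from a balanced promise satisfying~\eqref{cone} and $\eta\max y<r$, there is a routine whose exits are balanced and within $O(\eta)$ of $S_1$. Its leaks are $O(\eta^32^{-n})$. This applies, with $\theta=D$, to every balanced promise within $r_2$ of $C'$.
\end{lemma}

\begin{proof}
At an apex, pin both agents to $0$. The equality in (N3) is $h_i=P_i$. There is one child, and (N1) determines its promises $w_i'$ through
\[
w_i=(1-\rho_j)\big(\eta(1,1)+\delta w_i'\big)+\rho_j\delta w^*.
\]
The first coordinate of this equation reads
\begin{equation}\label{leak}
\delta d^*-\eta-\delta d_i'=\frac{\delta d^*-d_i}{1-\rho_j}.
\end{equation}
The numerators are positive and bounded away from zero, because $d^*>2D$. Choose the leaks so that the two right-hand sides equal a common number slightly larger than both numerators. The leaks are then positive and $O(\eta^32^{-n})$, and the child is balanced. At the child, $y=z^{00}-P+O(\eta)$ has entries in $[2\kappa,2]$, so~\eqref{cone} holds.

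At a balanced promise satisfying~\eqref{cone} with $\eta\max y<r$, make both agents free with rate $\kappa$. Let the children $10$ and $01$ be balanced $\theta$-apexes. Then (N1) determines the other two children. They are balanced, because the two agents' equations for the first coordinate coincide. Their vectors are
\[
y^{11}=\frac{y+z^{11}-P}{\delta\kappa}+O(\eta),\qquad
y^{00}=\frac{y+(1-\kappa)z^{00}-P}{\delta(1-\kappa)}+O(\eta).
\]
Each has the form $y'=(y+\zeta)/\phi+O(\eta)$ with $\max\zeta\le2$. In the first case $\min\zeta\ge-\kappa/4$ and $\phi\le1/4$. In the second, $\min\zeta\ge2\kappa$ and $\phi\le1$. In both cases $(\kappa/2+\min\zeta)/\phi\ge\kappa$. Therefore
\begin{align*}
R(\min y'-\kappa/2)&\ge R(\min y-\kappa/2)/\phi+R\kappa/2-O(\eta),\\
\max y'+2&\le(\max y+2)/\phi+2+O(\eta).
\end{align*}
Since $R\kappa/2>4$, both children satisfy~\eqref{cone}.

Exit as soon as $\eta\max y\ge r$. At that point $\eta\max y\le2r/\kappa$, so $w=P-\eta y$ is within $O(\eta)$ of $S_1$.

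For the last assertion, the entries of $\eta y$ lie in $[r_1/2,3r_1/2]$. Both starting conditions then hold for small $\eta$.
\end{proof}

The second routine handles promises near $A$, where neither high type's loss can be raised much further.

\begin{lemma}\label{lemA}
From any balanced promise within $r_2$ of $A'$, there is a routine whose exits are balanced and within $O(r_2+\eta)$ of $S_1\cup S_2$. Its leaks are $O(\eta^32^{-n})$.
\end{lemma}

\begin{proof}
Write $\Delta=d_1-d_2$. We maintain the following conditions, which hold at the start:
\begin{equation}\label{inv}
\min_iy_i\ge c-1+\kappa,\qquad \max_iy_i>c-\kappa,\qquad \max_iy_i\le\tfrac R4\min_iy_i .
\end{equation}
We use two kinds of nodes.

\emph{Tuned node.} Suppose $y_i\le c-\kappa$ for some $i$, which is unique by~\eqref{inv}. Pin $i$ to $1$ with leak $\eta^72^{-n}$. Make $j$ free with rate
\[
\alpha_j=y_i-(c-1)\in[\kappa,1-\kappa].
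\]
Then $h_i=\eta(1-\alpha_j)+\delta\pi_j$, as (N3) requires. Give agent $i$ the promise $(w_i-\eta(0,c))/\delta$ at both children. Agent $j$'s promises are determined by (N1). At each child, the imbalance is $\Delta/\delta+O(\eta^72^{-n})$.

\emph{Joint node.} Suppose $y_1,y_2>c-\kappa$. Make both agents free with rate $1-\eta^2$, and define the children in this order.
\begin{enumerate}
\item At child $00$, set $h_i=P_i$, $d_1=D$ and $d_2=D-\Delta/(\delta\eta^4)$.
\item At the child where only $i$ abstains, determine $w_i$ from (N1) for $a_i=0$. Then define $w_j$ there by $d_j=d_i$ and $y_j=\max\{y_i,M\}$.
\item At child $11$, determine $w_i$ from (N1) for $a_i=1$.
\end{enumerate}
Averaging (N1) over actions shows that the children's imbalances have mean $\Delta/\delta$. Child $00$ has probability $\eta^4$ and accounts for all of it. Hence child $11$ is balanced, as are children $10$ and $01$.

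At every child other than $00$, of either kind of node, $d_i'=d_i/\delta+O(\eta^2)$. Apart from the reset of $y_j$ in step~2,
\begin{equation}\label{ystep}
y_i'=\begin{cases}y_i/\delta+e_i+O(\eta)&\text{if $i$ contributes},\\ (y_i-P_i)/\delta+O(\eta)&\text{if $i$ abstains}.\end{cases}
\end{equation}

We now check~\eqref{inv} at these children. At child $11$ of a joint node, both $y_i$ increase. The ratio bound persists because the two additive increments have ratio at most $1/\kappa\le R/4$. If only $i$ abstains, then
\[
y_i'\ge c-\kappa-(1-4\kappa)-O(\eta)\ge c-1+\kappa,
\]
and the reset gives the other two conditions.

A run of tuned nodes can begin only at such a child, and then $y_j=M$. In each period of the run, $y_i$ increases by at least $3\kappa$, and $y_j$ changes by an amount in $[-1,3]$. So the run has at most $1/\kappa$ nodes and is followed by a joint node. Throughout it, and at that joint node, $y_j\in[2,4M]$ and $y_i\in[c-1+\kappa,4M]$. Since $R/4=4M/\kappa$, condition~\eqref{inv} persists.

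The bound on the length of a run also gives $\Delta=O(\eta^72^{-n})$ at every joint node. Its child $00$ is therefore a $D$-apex, and we continue from there by Lemma~\ref{lemC}.

On the other branches, stop at the first child of a joint node reached after at least $\lfloor\tau/\eta\rfloor$ periods. This takes $\tau/\eta+O(1)$ periods. The promise there is balanced, with $d=e^\tau d_A+O(r_2+\eta)$. By~\eqref{ystep}, each step satisfies $\max_iy_i'\le\max\{M,\ \max_iy_i/\delta+3\}$. So up to the stop,
\[
\eta\max_iy_i\le(2r_1+3\tau)e^\tau+O(\eta)\le g/4 .
\]
If $\eta\max_iy_i\ge r$, the promise is within $O(r_2+\eta)$ of $S_2$, and we exit.

Otherwise put $\theta=d+\eta y_1$, so that $y_0=y_1$. For small $r_2$ and $\eta$ we have $\theta_0\le\theta\le3d_A<D$. Since $\min y\ge\kappa$, condition~\eqref{inv} gives
\[
\max y+2\le\tfrac R2\min y\le R(\min y-\kappa/2).
\]
We continue by Lemma~\ref{lemC}.
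\end{proof}

The third routine produces the efficient periods.

\begin{lemma}\label{lemT}
From any balanced promise within $r_2$ of $T_i$, there is a routine without pinned agents whose exits are balanced and within $O(r_2+\eta)$ of $S_3$.
\end{lemma}

\begin{proof}
Take $i=1$. Agent 1 is free with rate $1-\eta^2$ and agent 2 is idle, so (N2) holds. Condition (N1) determines $w_1$ at both children. Set $d_2=d_1$ at both, which satisfies agent 2's equation for the first coordinate.

At the child where agent 1 abstains, choose $h_2$ by $(c-h_2)/e_2=(c-h_1)/e_1$ and exit. At the other child, determine $h_2$ from (N1). The promise there is
\[
z^{10}+(w-z^{10})/\delta+O(\eta^2).
\]
Repeat for $\lfloor\log(t/u)/\eta\rfloor$ periods and then exit.

While agent 1 contributes, the promise stays within $O(r_2+\eta)$ of $[T_1,X]$, and it ends within that distance of $X$. The segments $[T_1,X]$ and $[Y,X]$ have the same $(d,h_1)$-projection, and $(c-h_2)/e_2=(c-h_1)/e_1$ holds on $[Y,X]$. An abstention changes $(d,h_1)$ by $O(\eta)$. So the early exits are within $O(r_2+\eta)$ of $[Y,X]$ as well.
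\end{proof}

\subsection{Equilibrium Result}

\begin{theorem}\label{thmmain}
Let $p\in(0,1)^2$ satisfy $p_1+p_2>c$, and let $s_1+s_2=1$. Coordination with shares $(s_1,s_2)$ is attainable if and only if
\[
cs_1\le p_2\quad\text{and}\quad cs_2\le p_1 .
\]
In that case the SPBE can be chosen so that, as $\delta\to1$, the normalized reward of type $x$ of agent $i$ tends to $1-xs_i$, and with probability tending to one the belief stays within $(1-\delta)^2$ of $p$ forever.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thmnec}. For sufficiency we build a tree from any promise in $K'$, choose its beliefs, and then compute its frequencies.

\paragraph*{Part 1}
Choose $r_2$ so small that, for all small $\eta$, the exits in Lemmas~\ref{lemC}--\ref{lemT} lie in $K'$. This is possible because $S\subset\inte K'$.

Choose $m\ge1$ so that every point of $K'$ is within $r_2/2$ of an average of $2^m$ vertices of $K'$, with repetitions allowed. Translating these points by a common vector, we can write any $w\in K'$ exactly as an average of $2^m$ points, each within $r_2/2$ of a vertex. Arrange them as the leaves of a binary tree of \emph{targets}, in which each target is the midpoint of its two successors $w^+,w^-$.

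Starting from promise $w$, make both agents free with rate $1/2$ for $m$ periods. At a node with promise $\tilde w$, give child $a$ the promise
\[
(\tilde w-\eta z^a)/\delta\pm(w^+-w^-)/2
\]
and the target $w^\pm$, with the plus sign exactly when $a_1=a_2$. The sign has mean zero given either agent's action, so (N1) holds. The final promises are balanced and within $O(m\eta)$ of their targets. For small $\eta$, each is within $r_2$ of a vertex of $K'$.

Continue with the routine for that vertex. At each of its exits, start a new lottery. This defines an infinite tree with bounded promises that satisfies (N1)--(N3).

\paragraph*{Part 2}
Give the root the belief $p$, and generate the nodes in breadth-first order. At each step only finitely many beliefs have been assigned.

Suppose a node of depth $n$ has a free agent. For each such agent, choose $\xi$ so that the two posteriors in~\eqref{post} are within $\eta^32^{-n}$ of the current value and differ from the corresponding coordinate of every belief assigned so far. The only nodes without a free agent are apexes. There the common number in~\eqref{leak} can be varied over an interval, and the child's belief varies strictly with it. So it too can be chosen to be new. Thus all beliefs are distinct.

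Passing from a node of depth $n$ to a child moves the belief by $O(\eta^32^{-n})$. The total movement along any branch is $O(\eta^3)$, which is less than $\eta^2$ for small $\eta$. This verifies our standing assumption by induction on depth. By Lemma~\ref{lemtree}, every $w\in K'$ is the promise of an SPBE with prior $p$, for all sufficiently small $\eta$. Play leaves the tree only through a leak, which has total probability $O(\eta^3)$.

\paragraph*{Part 3}
The point $(0,cs_1,cs_2)$ lies on the segment joining the two limits in~\eqref{limits}. Given $\varepsilon>0$, choose the parameters in Lemma~\ref{lemgeo} so that some $w\in[T_1,T_2]$ is within $\varepsilon$ of it. In the corresponding SPBE, $|U_i(p,x)-xs_i|\le\varepsilon$ for both types. By~\eqref{mimic}, $\omega_i(\ell)\le\varepsilon$.

On histories that remain in the tree, the belief is within $\eta^2$ of $p$. For small $\eta$, such a history is therefore at most twice as likely given $x_i=c$ as given $x_i=\ell$. Hence $\omega_i(c)\le2\varepsilon+O(\eta^3)$. Since $xk_i(x)=U_i(p,x)-\omega_i(x)$, for all $\delta$ close enough to one we obtain
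\[
\omega\le3\varepsilon,\qquad |k_i-s_i|\le4\varepsilon/\ell .
\]
Letting $\varepsilon\to0$ sufficiently slowly as $\delta\to1$ completes the proof.
\end{proof}

\section{A Concrete Example}\label{secex}

The values used in~\cite{sinha} are $\ell=0.2$ and $c=1.2$, so the threshold is $p_1+p_2=1.2$. Above it, equal shares are attainable exactly when both priors are at least $0.6$. For priors near $(0.6,0.6)$ there is a much simpler equilibrium, which does not require $\delta\to1$. Define
\[
q^*=\frac{c-1+\delta^2}{\delta(1+\delta)},\qquad \rho(q)=(1+\delta)(q-q^*).
\]

\begin{proposition}\label{propalt}
Let $\delta>c-1$, and suppose $q^*<p_i<1$ and $\rho(p_i)\le\ell$ for $i=1,2$. Then the following play arises from an SPBE. The agents are on duty alternately. The agent off duty abstains. Agent $i$ on duty contributes if his cost is low, and abstains with probability $\rho(\pi_i)/\pi_i$ if it is high. After an abstention on duty, play follows Lemma~\ref{lemedge}. If this never happens, both beliefs decrease to $q^*$.
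\end{proposition}

\begin{proof}
Write $\rho=\rho(q)$. A contribution on duty changes the belief $q$ to $q'=(q-\rho)/(1-\rho)<q$, and
\[
q'-q^*=\frac{c-1}{\delta(1-\rho)}\,(q-q^*)>0 .
\]
So the beliefs along the path are distinct, converge to $(q^*,q^*)$, and keep $\rho\le\ell$. We apply Lemma~\ref{lemtree}, with the agent on duty pinned to $1$ and the other idle. Take as promises the losses from playing regular actions. Then (N1) and (N2) hold.

Let $L_x(q)$ be this loss for type $x$ on duty when the belief about his partner is $q$, and let $\bar x=\min\{x,1\}$. Then
\[
L_x(q)=\eta x+\delta\rho(\eta+\delta\bar x)+\delta^2(1-\rho)L_x(q').
\]
Put $f_x(q)=L_x(q)-\eta-\delta\bar xq$. Using $\delta(1+\delta)q=\delta\rho+c-1+\delta^2$, we get
\[
f_x(q)=\delta^2(1-\rho)f_x(q')+\eta\big[x-\bar xc-(1-\bar x)\eta(1+\delta-\delta\rho)\big].
\]
The bracket is zero for $x=c$ and negative for $x=\ell$. Since $f_x$ is bounded, $f_c=0$ and $f_\ell\le0$. This is (N3).
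\end{proof}

For $\delta=0.95$, the proposition covers all priors in $[0.596,0.697]^2$. As the prior approaches $(q^*,q^*)$, the normalized rewards of the agent on duty tend to about $0.385$ for the high type and $0.897$ for the low type. These are close to the upper ends of the ranges $[0.3,0.395]$ and $[0.865,0.894]$ reported in~\cite{sinha}. Values of this size therefore do occur in an exact equilibrium. The reported ranges cannot, however, hold for an exact solution on the closed square: by Lemma~\ref{lemedge}, the high type of agent 1 has normalized reward $1-\pi_2$ when $\pi_1=1$.

Finally, we explain why we solve~\eqref{fp} only on reachable beliefs. Requiring a solution at every belief can leave no solution at all, even in this game.

\begin{proposition}\label{propnone}
If $0<\delta<1-1/c$, then~\eqref{fp} has no bounded solution on $B=[0,1]^2$.
\end{proposition}

\begin{proof}
Suppose there is one. Losses lie in $[0,1]$, and $U_i(\cdot,\ell)\le\ell$. Since $\eta(c-1)>\delta$, high types never contribute. It follows that $U_i(\pi,\ell)\ge\ell\pi_j$ everywhere. At $(0,0)$ the belief never moves, and some low type contributes with positive probability. By symmetry we may assume that this is agent 2, so $U_2((0,0),\ell)=\ell$.

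Choose $\pi$ with $\ell<\pi_1<\ell/(\eta+\delta\ell)<\pi_2<1$. Then
\[
Q_1(\pi,\ell,0)\ge(\eta+\delta\ell)\pi_2>\ell\ge Q_1(\pi,\ell,1).
\]
So agent 1 contributes exactly when his cost is low. If $\gamma_2(\ell)=0$, agent 2's action would not move the belief, and his low type would prefer to contribute because $\pi_1>\ell$. Hence $\gamma_2(\ell)>0$. A contribution by agent 2 then leads to $(0,0)$ or $(1,0)$, so $Q_2(\pi,\ell,1)=\ell$.

At any belief $(0,q)$ with $q>\ell$, agent 1's low type contributes, and abstention by agent 2 does not lower $q$. Thus $U_2((0,q),\ell)=0$. With Lemma~\ref{lemedge}, this gives $Q_2(\pi,\ell,0)=(\eta+\delta\ell)\pi_1<\ell$, which contradicts $\gamma_2(\ell)>0$.
\end{proof}

\section{Conclusion}

We considered the two-agent public goods game with fixed private costs, under the stationary strategies and belief update of~\cite{sinha}. For interior priors with $p_1+p_2>c$, the public belief can hold enough memory for patient agents to approach full coordination in exact equilibrium. For $p_1+p_2<c$, no SPBE can do so, although ordinary PBE can.

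Three questions remain open. The first is the borderline case $p_1+p_2=c$. The second is existence for patient agents at general priors below the threshold, and on the whole belief square at once; Theorem~\ref{thmnec} constrains every such solution but does not provide one. The third is how the threshold changes under other rules for updating beliefs after zero-probability actions, since Lemma~\ref{lemkey} uses the rule of~\cite{sinha}.

\begin{thebibliography}{99}
\bibitem{nayyar} A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Decentralized stochastic control with partial history sharing: A common information approach,'' \emph{IEEE Trans. Automatic Control}, vol.~58, pp.~1644--1658, 2013.
\bibitem{ouyang} Y.~Ouyang, H.~Tavafoghi, and D.~Teneketzis, ``Dynamic games with asymmetric information: Common information based perfect Bayesian equilibria and sequential decomposition,'' \emph{IEEE Trans. Automatic Control}, vol.~62, pp.~222--237, 2017.
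\bibitem{vasal} D.~Vasal, A.~Sinha, and A.~Anastasopoulos, ``A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information,'' \emph{IEEE Trans. Automatic Control}, vol.~64, pp.~81--96, 2019.
\bibitem{sinha} A.~Sinha and A.~Anastasopoulos, ``Structured perfect Bayesian equilibrium in infinite horizon dynamic games with asymmetric information,'' arXiv:1609.04221, 2016.
\bibitem{tang} D.~Tang, V.~Subramanian, and D.~Teneketzis, ``Information compression in dynamic games,'' arXiv:2407.12318, 2024.
\bibitem{horner} J.~H\"orner and S.~Lovo, ``Belief-free equilibria in games with incomplete information,'' \emph{Econometrica}, vol.~77, pp.~453--487, 2009.
\bibitem{peski} M.~P\k{e}ski, ``Repeated games with incomplete information and discounting,'' \emph{Theoretical Economics}, vol.~9, pp.~651--694, 2014.
\bibitem{leo} G.~Leo, ``Taking turns,'' \emph{Games and Economic Behavior}, vol.~102, pp.~525--547, 2017.
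\bibitem{ft} D.~Fudenberg and J.~Tirole, \emph{Game Theory}. MIT Press, 1991.
\bibitem{aps} D.~Abreu, D.~Pearce, and E.~Stacchetti, ``Toward a theory of discounted repeated games with imperfect monitoring,'' \emph{Econometrica}, vol.~58, pp.~1041--1063, 1990.
\bibitem{aumann} R.~J. Aumann and M.~Maschler, with R.~E. Stearns, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{ely} J.~C. Ely and J.~V\"alim\"aki, ``A robust folk theorem for the prisoner's dilemma,'' \emph{J. Economic Theory}, vol.~102, pp.~84--105, 2002.
\bibitem{barlo} M.~Barlo, G.~Carmona, and H.~Sabourian, ``Repeated games with one-memory,'' \emph{J. Economic Theory}, vol.~144, pp.~312--336, 2009.
\bibitem{fm} D.~Fudenberg and E.~Maskin, ``The folk theorem in repeated games with discounting or with incomplete information,'' \emph{Econometrica}, vol.~54, pp.~533--554, 1986.
\end{thebibliography}

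\end{document}
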